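# A Sharp Implicitness Threshold for Finding Common Solutions of a Monotone Mixed Variational Inequality and a Fixed Point Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how implicit a proximal step must be when the operator is only continuous and monotone. The operator is evaluated at $\theta z_n+(1-\theta)x_n$, where $x_n$ is the current iterate and $z_n$ is the unknown of the step, and the step is relaxed by a factor $\lambda\in(0,1]$. For mixed variational inequalities we give a viscosity scheme of this kind that also handles a nonexpansive mapping. With constant step size and relaxation, it converges strongly for all problems having a common solution if and only if $\theta>(\lambda+\lambda^2)/(1+\lambda+\lambda^2)$. For Lipschitz operators equality is also allowed. Without relaxation the threshold is $2/3$, in place of the value $1/2$ known for unconstrained equations. For general monotone bifunctions, every $\theta<1$ can fail.

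**Keywords** continuous monotone mapping; generalized equilibrium problem; semi-implicit iteration; nonexpansive mapping; sharp threshold.

**MR(2020) Subject Classification** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem asks for a point $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $EP$ for its solution set. If $F(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and lower semicontinuous, (1.1) is a mixed variational inequality. If $F\equiv0$, we also write $VI(C,A)$ for $EP$.

Let $S:C\to C$ be nonexpansive with fixed point set $F(S)$, let $f:C\to C$ be a contraction, and let $\theta\in[0,1]$. Two known methods for finding a point of $F(S)\cap EP$ are the endpoints of the family

$$\begin{cases}F(z_n,y)+\langle A(\theta z_n+(1-\theta)x_n),y-z_n\rangle+\dfrac1{r_n}\langle y-z_n,z_n-x_n\rangle\ge0,\ \forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nf(x_n)+(1-\alpha_n)z_n\big).\end{cases}\tag{1.2}$$

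Takahashi and Takahashi [2] treated $\theta=0$ with constant $f$. They need $A$ to be inverse-strongly monotone and $r_n$ to be small enough. Liu and Zhang [1] took $\theta=1$ and showed that continuity and monotonicity of $A$ then suffice, with no upper bound on $r_n$. This suggests a question: *how far must the evaluation point move from $x_n$ towards $z_n$ before continuity and monotonicity are enough?*

For $F\equiv0$, $S=I$, $\alpha_n=0$ and constant parameters, (1.2) is the relaxed projected $\theta$-method

$$z_n=P_C\big(x_n-rA(\theta z_n+(1-\theta)x_n)\big),\qquad x_{n+1}=\beta x_n+(1-\beta)z_n.\tag{1.3}$$

Put $\lambda=1-\beta$. If $C=H$ and $\theta>0$, this is the proximal point method with relaxation $\lambda/\theta$. It converges weakly for $\theta>\lambda/2$ by Eckstein and Bertsekas [3], and a plane rotation shows that this bound is exact. Emmrich [4] treats the corresponding range $\theta\ge1/2$ for evolution equations.

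With constraints, steps of this form appear in Noor, Noor and Rassias [5] and in the discretization of evolution inequalities [6]. The convergence results we know for $\theta<1$ and general nonsymmetric $A$ restrict the step size. Viscosity midpoint rules such as [7] are applied to $P_C(I-rA)$ and so need inverse-strong monotonicity. Malitsky's golden ratio algorithm [8], whose sharp parameter range was recently found by Soe, Tam and Vetrivel [9], also uses a convex combination of iterates, but it is explicit and its steps depend on local Lipschitz constants.

In this paper we show that, with constraints, the exact threshold is

$$\theta_*(\beta)=\frac{\lambda+\lambda^2}{1+\lambda+\lambda^2},\qquad\lambda=1-\beta.$$

For each $r>0$, (1.3) converges weakly for all solvable problems with continuous monotone $A$ if and only if $\theta>\theta_*(\beta)$. For Lipschitz monotone $A$ the condition is $\theta\ge\theta_*(\beta)$. At $\theta=\theta_*(\beta)$, a modulus of continuity $O((\log\frac1t)^{-s})$ guarantees convergence if $s>1/2$ and does not if $s=1/2$.

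The same threshold governs strong convergence to a point of $F(S)\cap EP$ for mixed variational inequalities, provided that $f$ and $S$ are applied before the implicit step. Both provisos are needed: for general monotone $F$, or with the order of operations in (1.2), every $\theta<1$ admits a divergent example in the plane.

The proof rests on a second energy, which contains a Bregman distance and is controlled by Lemma 2.5. Testing consecutive proximal inequalities against each other is a familiar device [8], and the Bregman term is related to the gap function used for best response dynamics in [10]. To prove sharpness we prescribe an orbit and interpolate an operator through it, as is done in performance estimation [11].

## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. For any sequence, $\Delta x_n=x_{n+1}-x_n$. The metric projection $P_C$ is characterized by $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$.

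A mapping $A$ is $\mu$-inverse-strongly monotone, where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$. It is then monotone and $1/\mu$-Lipschitz. If $S$ is nonexpansive, then $(I-S)/2$ is $1$-inverse-strongly monotone and $F(S)$ is closed and convex. For convex $\varphi:C\to\mathbb R$ put
$$\partial\varphi(z)=\{b\in H:\varphi(y)\ge\varphi(z)+\langle b,y-z\rangle,\ \forall y\in C\}.$$

The usual conditions on a bifunction are, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

They hold for $F(x,y)=\varphi(y)-\varphi(x)$ when $\varphi$ is convex and lower semicontinuous. Liu and Zhang [1] observed that they are preserved by adding $\langle Ax,y-x\rangle$ with $A$ continuous and monotone. This gives the first lemma.

**Lemma 2.1** ([1, 12, 13]) *Suppose that $F$ satisfies $(A_1)$–$(A_4)$ and $A:C\to H$ is continuous and monotone. Then $EP$ is closed and convex. For each $r>0$ and $x\in H$, exactly one $z\in C$ satisfies*
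$$F(z,y)+\langle Az,y-z\rangle+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

The mapping $z\mapsto A(\theta z+(1-\theta)x_n)$ is continuous and monotone on $C$. Hence every scheme in this paper defines a unique sequence.

**Lemma 2.2** ([14]) *(i) If $S:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

*(ii) Let $\Omega\subset H$ be nonempty. If $\|x_n-q\|$ converges for each $q\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** ([15]) *Let $V_n\ge0$ and $V_{n+1}\le(1-t_n)V_n+t_ns_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup s_n\le0$. Then $V_n\to0$.*

The next lemma is the extension theorem for firmly nonexpansive mappings, applied to $w_i\mapsto\mu a_i$.

**Lemma 2.4** ([16]) *Let $\mu>0$ and let $\{(w_i,a_i)\}$ be a nonempty family in $H\times H$ with $\langle a_i-a_j,w_i-w_j\rangle\ge\mu\|a_i-a_j\|^2$ for all $i,j$. Then there is a $\mu$-inverse-strongly monotone $A:H\to H$ with $Aw_i=a_i$ for all $i$, whose range lies in the closed convex hull of $\{a_i\}$.*

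We now prove the inequality that produces the threshold.

**Lemma 2.5** *Let $\varphi:C\to\mathbb R$ be convex, $\lambda\in(0,1]$ and $\theta\in[0,1]$. Let $x,z,z'\in C$, $b\in\partial\varphi(z)$ and $b'\in\partial\varphi(z')$. Put*
$$v=z-x,\quad x'=x+\lambda v,\quad v'=z'-x',\quad w=x+\theta v,\quad w'=x'+\theta v',$$
$$\ell(y)=\varphi(y)-\varphi(z)-\langle b,y-z\rangle,\qquad\ell'(y)=\varphi(y)-\varphi(z')-\langle b',y-z'\rangle.$$
*Then the nonnegative numbers $c=\ell(x)$, $c'=\ell'(x')$, $X=\ell'(x)$, $Z=\ell'(z)$ satisfy*

$$\langle b'-b,w'-w\rangle\ge(1-\theta)\lambda(c'-c)+\delta Z+(1-\theta)\lambda^2X,\tag{2.1}$$

$$c'\le X+Z,\qquad c'\le X+\|b'-b\|\,\|v'-v\|,\tag{2.2}$$

*where $\delta=\theta-(1-\theta)(\lambda+\lambda^2)=(1+\lambda+\lambda^2)\big(\theta-\theta_*(1-\lambda)\big)$.*

**Proof** The function $\ell-\ell'$ is affine with gradient $b'-b$. Its values at $z'$, $z$ and $x$ are $\ell(z')\ge0$, $-Z$ and $c-X$. Hence
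$$\langle b'-b,z'-z\rangle\ge Z,\qquad\langle b'-b,x'-x\rangle=\lambda(X-Z-c).$$
Convexity of $\ell'$ gives $c'\le(1-\lambda)X+\lambda Z$. This implies the first part of (2.2), and also $X\ge c'+\lambda X-\lambda Z$. Since $w'-w=\theta(z'-z)+(1-\theta)(x'-x)$, we obtain
$$\langle b'-b,w'-w\rangle\ge\theta Z+(1-\theta)\lambda\big(c'-c+\lambda X-(1+\lambda)Z\big),$$
which is (2.1). Finally, $v'-v=(z'-z)-(x'-x)$ gives $\langle b'-b,v'-v\rangle\ge Z-\lambda X$. Therefore $c'\le(1-\lambda)X+Z\le X+\langle b'-b,v'-v\rangle$. □

**Lemma 2.6** *Let $\lambda\in(0,1]$, $\theta_*(1-\lambda)\le\theta\le1$ and $\sigma=\theta^2/24$. Then*
$$\|u\|^2+\theta\langle u,v\rangle+(\theta-\tfrac\lambda2)\|v\|^2\ge\sigma(\|u\|^2+\|v\|^2),\quad\forall u,v\in H.$$

**Proof** Since $1+\lambda-2\lambda^2\ge0$, we have $\theta\ge\theta_*(1-\lambda)\ge2\lambda/3$. If $\theta\le2/3$, then $\theta-\lambda/2\ge\theta/4\ge3\theta^2/8$. If $\theta\ge2/3$, then $\theta-\lambda/2\ge\theta-1/2\ge3\theta^2/8$. Now use $\theta|\langle u,v\rangle|\le\frac34\|u\|^2+\frac13\theta^2\|v\|^2$. □

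## 3. The main results

We first prove the convergence theorems and then show that their hypotheses are sharp.

**Theorem 3.1** *Let $A:C\to H$ be continuous and monotone, and let $F(x,y)=\varphi(y)-\varphi(x)$ with $\varphi:C\to\mathbb R$ convex and lower semicontinuous. Let $S:C\to C$ be nonexpansive with $\Omega=F(S)\cap EP\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $h<1$. For $\theta\in[0,1]$ and $x_1\in C$ define*

$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)\dfrac{x_n+Sx_n}2,\\ F(z_n,y)+\langle A(\theta z_n+(1-\theta)x_n),y-z_n\rangle+\dfrac1{r_n}\langle y-z_n,z_n-y_n\rangle\ge0,\ \forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\end{cases}\tag{3.1}$$

*with $z_n\in C$, where $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy*

$(C_1)$ $\alpha_n\to0$;

$(C_2)$ $\sum\alpha_n=\infty$;

$(C_3)$ $r_{n+1}-r_n\to0$ *and* $\liminf r_n>0$;

$(C_4)$ $\limsup\beta_n<1$.

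*Assume one of the following:*

*(a) $\theta>\theta_*(\liminf\beta_n)$;*

*(b) $\theta\ge\theta_*(\beta_n)$ for all $n$, $A$ is Lipschitz, and $\sup r_n<\infty$.*

*Then $x_n\to p$, where $p$ is the unique point with $p=P_\Omega f(p)$.*

**Proof** The set $\Omega$ is closed and convex, so $P_\Omega f$ is a contraction and $p$ exists. Put
$$\lambda_n=1-\beta_n,\qquad\rho_n=r_n/r_{n+1},\qquad\delta_n=\theta-(1-\theta)(\lambda_n+\lambda_n^2).$$
By $(C_3)$, $\rho_n\to1$. After discarding finitely many indices we have $\lambda_n\ge\lambda_0>0$, $r_n\ge r_0>0$, $r_{n+1}\le2r_n$ and $\delta_n\ge0$. In case (a) we may also assume $\delta_n\ge\delta_0>0$, because $\theta_*$ is continuous and decreasing.

Let $T=(I+S)/2$ and
$$u_n=x_n-Tx_n,\quad v_n=z_n-x_n,\quad w_n=x_n+\theta v_n,\quad d_n=\alpha_n(f(x_n)-Tx_n).$$
Then $g_n:=y_n-z_n=d_n-u_n-v_n$, and the second line of (3.1) says that
$$b_n:=g_n/r_n-Aw_n\in\partial\varphi(z_n).$$
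Define the nonnegative numbers
$$c_n=\varphi(x_n)-\varphi(z_n)-\langle b_n,x_n-z_n\rangle,\qquad\gamma_n=(1-\theta)r_nc_n,$$
$$E_n=\tfrac12\|v_n\|^2+\gamma_n,\qquad D_n=\|u_n\|^2+\|v_n\|^2+\gamma_n.$$
Note that $E_n\le D_n$. Let $\sigma=\theta^2/24$ and $\tau=\lambda_0\sigma\in(0,1)$. The argument has six steps.

**Step 1.** We show that for every $q\in\Omega$,

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\tau D_n+3\gamma_n+2\lambda_n\langle d_n,x_n-q\rangle+\|d_n\|^2/\tau.\tag{3.2}$$

For $y\in C$, the subgradient inequality and convexity give
$$\begin{aligned}\langle b_n,w_n-y\rangle&=\langle b_n,z_n-y\rangle+(1-\theta)\langle b_n,x_n-z_n\rangle\\&\ge\theta\varphi(z_n)+(1-\theta)\varphi(x_n)-\varphi(y)-(1-\theta)c_n\\&\ge\varphi(w_n)-\varphi(y)-(1-\theta)c_n.\end{aligned}$$
By monotonicity of $A$ it follows that

$$r_n\big[\langle Ay,w_n-y\rangle+\varphi(w_n)-\varphi(y)\big]\le\langle g_n,w_n-y\rangle+\gamma_n.\tag{3.3}$$

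For $y=q$ the left side is nonnegative, so
$$\langle u_n+v_n,x_n-q+\theta v_n\rangle\le\gamma_n+\langle d_n,x_n-q\rangle+\|d_n\|\|v_n\|.$$
We have $\langle u_n,x_n-q\rangle\ge\|u_n\|^2$ and
$$2\lambda_n\langle v_n,x_n-q\rangle=\|x_{n+1}-q\|^2-\|x_n-q\|^2-\lambda_n^2\|v_n\|^2.$$
Multiplying by $2\lambda_n$ and using Lemma 2.6, we get
$$\|x_{n+1}-q\|^2-\|x_n-q\|^2+2\tau(\|u_n\|^2+\|v_n\|^2)\le2\gamma_n+2\lambda_n\langle d_n,x_n-q\rangle+2\|d_n\|\|v_n\|.$$
Since $2\|d_n\|\|v_n\|\le\tau\|v_n\|^2+\|d_n\|^2/\tau$, (3.2) follows.

**Step 2.** Apply Lemma 2.5 to $(x,z,z',b,b',\lambda)=(x_n,z_n,z_{n+1},b_n,b_{n+1},\lambda_n)$, and write $X_n,Z_n$ for its numbers $X,Z$. We show that

$$\Gamma_n\le E_n-E_{n+1}+\chi_n,\tag{3.4}$$

where
$$\Gamma_n=\sigma\|\Delta v_n\|^2+r_n\big(\delta_nZ_n+(1-\theta)\lambda_0X_n\big)\ge0,$$
$$\chi_n=(1-\rho_n)\gamma_{n+1}+\lambda_n^{-1}\langle\Delta d_n+(\rho_n-1)g_{n+1},\Delta w_n\rangle.$$

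By (2.1),
$$r_n\langle\Delta b_n,\Delta w_n\rangle\ge\lambda_n(\rho_n\gamma_{n+1}-\gamma_n)+r_n\big(\delta_nZ_n+(1-\theta)\lambda_n^2X_n\big).$$
Monotonicity of $A$ bounds the left side above by
$$\langle\rho_ng_{n+1}-g_n,\Delta w_n\rangle=\langle\Delta d_n+(\rho_n-1)g_{n+1},\Delta w_n\rangle-\langle\Delta u_n+\Delta v_n,\Delta w_n\rangle.$$
Here $\Delta w_n=\Delta x_n+\theta\Delta v_n$, $\Delta x_n=\lambda_nv_n$ and $\langle\Delta u_n,\Delta x_n\rangle\ge\|\Delta u_n\|^2$. Therefore
$$\begin{aligned}\langle\Delta u_n+\Delta v_n,\Delta w_n\rangle\ge{}&\|\Delta u_n\|^2+\theta\langle\Delta u_n,\Delta v_n\rangle+(\theta-\tfrac{\lambda_n}2)\|\Delta v_n\|^2\\&+\tfrac{\lambda_n}2(\|v_{n+1}\|^2-\|v_n\|^2).\end{aligned}$$
Combine these three relations, apply Lemma 2.6, and divide by $\lambda_n\in[\lambda_0,1]$. This gives (3.4).

**Step 3.** Put $\bar D_n=D_n+D_{n+1}$ and $\bar d_n=\|d_n\|^2+\|d_{n+1}\|^2$. We find $K,M>0$ such that for large $n$,

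$$\gamma_{n+1}\le K(E_n-E_{n+1})+\tfrac\tau{12}\bar D_n+M\bar d_n.\tag{3.5}$$

From $\Delta w_n=\theta v_{n+1}+(\lambda_n-\theta)v_n$ and the formula for $g_n$,

$$\|\Delta w_n\|^2\le2\bar D_n,\qquad\|g_n\|^2+\|g_{n+1}\|^2\le3(\bar D_n+\bar d_n).\tag{3.6}$$

In case (a), the first part of (2.2) gives

$$\gamma_{n+1}\le2r_n\big(Z_n+(1-\theta)X_n\big)\le\frac{2\Gamma_n}{\min\{\delta_0,\lambda_0\}}.\tag{3.7}$$

In case (b), we use the second part of (2.2), which gives

$$\gamma_{n+1}\le2\Gamma_n/\lambda_0+r_{n+1}\|\Delta b_n\|\sqrt{\Gamma_n/\sigma}.\tag{3.8}$$

In this case $r_{n+1}$ is bounded. Moreover $\|\Delta b_n\|^2=O(\bar D_n+\bar d_n)$ by (3.6), the bound $r_n\ge r_0$ and the Lipschitz property. So we may apply Young's inequality to the last term.

In both cases we obtain a constant $K$ with
$$\gamma_{n+1}\le K\Gamma_n+\tfrac\tau{24}(\bar D_n+\bar d_n).$$
Fix this $K$. Since $\rho_n\to1$, (3.6) and Young's inequality give $K\chi_n\le\frac\tau{24}\bar D_n+O(\bar d_n)$ for large $n$. Now (3.5) follows from (3.4).

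**Step 4.** We combine the two energies. Put
$$R_n=3KE_{n-1}+\tfrac\tau2D_{n-1}+6M\|d_{n-1}\|^2,\qquad V_n=\|x_n-p\|^2+R_n.$$
Insert (3.5), with $n-1$ in place of $n$, into (3.2). With $M_1=9M+1/\tau$ this gives
$$V_{n+1}\le V_n-\tfrac\tau4(D_{n-1}+D_n)-3M\|d_{n-1}\|^2+2\lambda_n\langle d_n,x_n-p\rangle+M_1\|d_n\|^2.$$
As $E_{n-1}\le D_{n-1}$, there is $\kappa\in(0,1)$ such that for large $n$,

$$V_{n+1}\le V_n-\kappa(R_n+2D_n)+2\lambda_n\langle d_n,x_n-p\rangle+M_1\|d_n\|^2.\tag{3.9}$$

**Step 5.** We show that if $D_n\to0$, $d_n\to0$ and $x_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in\Omega$.

Along this subsequence $u_n\to0$, so $\bar x\in F(S)$ by Lemma 2.2. Also $w_n\rightharpoonup\bar x$, $g_n\to0$ and $\gamma_n\to0$. Divide (3.3) by $r_n\ge r_0$ and use the weak lower semicontinuity of $\varphi$ to get
$$\langle Ay,y-\bar x\rangle+\varphi(y)-\varphi(\bar x)\ge0,\quad\forall y\in C.$$
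Replace $y$ by $\bar x+t(y-\bar x)$, use convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. Continuity of $A$ yields $\bar x\in EP$.

**Step 6.** We show that $V_n\to0$.

Put $t_n=(1-h)\lambda_n\alpha_n$, so that $t_n\to0$ and $\sum t_n=\infty$. Since $d_n=\alpha_n(f(x_n)-x_n+u_n)$,
$$2\lambda_n\langle d_n,x_n-p\rangle\le-2t_n\|x_n-p\|^2+2\lambda_n\alpha_n\langle f(p)-p,x_n-p\rangle+\kappa D_n+\frac{\alpha_n^2}\kappa\|x_n-p\|^2.$$
Also $\|d_n\|\le\alpha_n(2\|x_n-p\|+\|f(p)-p\|)$. Hence, for some constant $M_2$,
$$\frac{\alpha_n^2}\kappa\|x_n-p\|^2+M_1\|d_n\|^2\le M_2\alpha_nt_n(\|x_n-p\|^2+1).$$
For large $n$ we have $M_2\alpha_n\le1$ and $t_n\le\kappa$, so (3.9) gives

$$V_{n+1}\le(1-t_n)V_n+t_ns_n'-\kappa D_n,\qquad s_n'=\frac{2\langle f(p)-p,x_n-p\rangle}{1-h}+M_2\alpha_n.\tag{3.10}$$

There is a constant $M_3$ with $s_n'\le V_n/2+M_3$, whence $V_{n+1}\le\max\{V_n,2M_3\}$. Thus $\{x_n\}$ and $\{s_n'\}$ are bounded and $d_n\to0$.

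We finish with a subsequence argument of the kind used in [17]. Put $s_n=s_n'-\kappa D_n/t_n$ if $t_n>0$, and $s_n=0$ otherwise. Suppose that $s_n\ge\varepsilon>0$ along a subsequence, on which we may assume $x_n\rightharpoonup\bar x$. Along it $\kappa D_n\le t_ns_n'\to0$, so $\bar x\in\Omega$ by Step 5. Then
$$\varepsilon\le\lim s_n'=\frac{2\langle f(p)-p,\bar x-p\rangle}{1-h}\le0,$$
a contradiction. Hence $\limsup s_n\le0$. By (3.10) and Lemma 2.3, $V_n\to0$, and so $x_n\to p$. □

Without the viscosity term we obtain a rate, and the critical value of $\theta$ requires much less than a Lipschitz condition.

**Theorem 3.2** *Let $A$, $F$, $S$ and $\Omega\neq\emptyset$ be as in Theorem 3.1. In (3.1) take $\alpha_n\equiv0$, $r_n\equiv r>0$ and $\beta_n\equiv\beta\in[0,1)$. Assume one of the following:*

*(a) $\theta_*(\beta)<\theta\le1$;*

*(b) $\theta=\theta_*(\beta)$ and $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $C$, where $\omega$ is concave and nondecreasing, $\omega(0)=0$, and $\int_0^1\omega(t)^2\,dt/t<\infty$.*

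*Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $\|z_n-x_n\|=o(n^{-1/2})$.*

**Proof** Steps 1, 2 and 5 and the estimates (3.7), (3.8) did not use $(C_2)$ or a Lipschitz condition. Now $d_n=0$ and $\chi_n=0$. By (3.4), $\{E_n\}$ is nonincreasing and $\Gamma_n\le E_n-E_{n+1}$. We claim that

$$\gamma_{n+1}\le\tfrac\tau6E_n+\varepsilon_n,\qquad\text{where }\varepsilon_n\ge0,\ \sum\varepsilon_n<\infty.\tag{3.11}$$

In case (a) this follows from (3.7).

In case (b), replace $\omega(t)$ by $\omega(t)+t$. The norms of $\Delta w_n$, $\Delta v_n$ and $\Delta u_n$ are $O(\sqrt{E_n})$, the last because $\|\Delta u_n\|\le\|\Delta x_n\|$. By concavity $\omega(t)/t$ is nonincreasing, so $\|\Delta b_n\|=O(\omega(\sqrt{E_n}))$. If $E_n=0$, then $\gamma_{n+1}=0$. Otherwise (3.8) and Young's inequality give, for a constant $K'$,
$$\gamma_{n+1}\le\tfrac\tau6E_n+K'\Gamma_n+K'\frac{\omega(\sqrt{E_n})^2}{E_n}\Gamma_n\le\tfrac\tau6E_n+K'\Gamma_n+K'\int_{E_{n+1}}^{E_n}\frac{\omega(\sqrt s)^2}s\,ds.$$
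The integrals have sum at most $2\int_0^{\sqrt{E_1}}\omega(t)^2\,dt/t<\infty$. This proves (3.11).

For $q\in\Omega$ put $U_n=\|x_n-q\|^2+\frac\tau2D_{n-1}$. By (3.2) and (3.11),
$$U_{n+1}\le U_n-\tfrac\tau2D_n+3\varepsilon_{n-1}.$$
Hence $\sum D_n<\infty$ and $\|x_n-q\|$ converges. Step 5 and Lemma 2.2 give weak convergence. Finally, $\{E_n\}$ is nonincreasing and summable, so $nE_n\to0$. □

The next theorem shows that the threshold cannot be lowered, even for complementarity problems.

**Theorem 3.3** *In (3.1) take $F\equiv0$, $S=I$, $f\equiv0$, $r_n\equiv r>0$, $\beta_n\equiv\beta\in[0,1)$, and fix $\{\alpha_n\}\subset[0,1]$.*

*(a) If $0\le\theta<\theta_*(\beta)$, there are an integer $N$, an inverse-strongly monotone $A:\mathbb R^N\to\mathbb R^N$ with $A0=0$, and $x_1\in C=\mathbb R^N_+$ such that $\|x_n\|\to\infty$ geometrically.*

*(b) If $\theta=\theta_*(\beta)$ and $\alpha_n=O(1/(n\log n\log\log n))$, there are a monotone $A:\ell^2\to\ell^2$ with bounded range and $A0=0$, and $x_1\in C=\ell^2_+$, such that $\|x_n\|\to\infty$ and*
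$$\sup_{\|x-y\|\le t}\|Ax-Ay\|=O\big((\log\tfrac1t)^{-1/2}\big)\quad\text{as }t\downarrow0.$$

**Proof** By rescaling $A$ we may take $r=1$. Put $\lambda=1-\beta$ and $k=(1-\theta)\lambda>0$, and use the convention $0^0=1$. Then $\theta<k(1+\lambda)$ in (a), and $\theta=k(1+\lambda)$ in (b).

We shall choose $x_n,z_n\in C$ with $x_{n+1}=\beta x_n+\lambda z_n$. Put $w_n=\theta z_n+(1-\theta)x_n$ and $g_n=(1-\alpha_n)x_n-z_n$. These sequences satisfy (3.1) provided that

$$Aw_n=g_n+\nu_n,\qquad\nu_n\in C,\qquad\langle\nu_n,z_n\rangle=0,\tag{3.12}$$

since the inequality in (3.1) then reads $\langle\nu_n,y\rangle\ge0$ for $y\in C$.

(a) Choose $\zeta>1$ with $k-\theta+k\lambda\zeta^{-2}>0$. Then choose $N\ge2$ so large that
$$\mu:=\zeta^{-2}\min\{k,\ k-\theta+k\lambda\zeta^{-2}\}-2\zeta^{-N}>0.$$
Index the standard basis $\{e_j\}$ of $\mathbb R^N$ modulo $N$, and set
$$z_j=\zeta^je_j\quad(j\in\mathbb Z),\qquad x_n=\lambda\sum_{j\ge1}\beta^{j-1}z_{n-j}\quad(n\ge1).$$
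Then $x_{n+1}=\beta x_n+\lambda z_n$ and $\|x_n\|=\zeta^{n-1}\|x_1\|>0$. The point
$$w_n=\theta z_n+k\sum_{j\ge1}\beta^{j-1}z_{n-j}$$
is a convex combination of the $z_j$ with $j\le n$. In particular $\|w_n\|\le\zeta^n$, and similarly $\|g_n\|\le2\zeta^n$.

Let $m>n\ge1$. For distinct $i,j\le m$ we have $0\le\langle z_i,z_j\rangle\le\zeta^{2m-N}$. Therefore
$$\begin{aligned}\langle z_{m-1}-z_{n-1},w_m-w_n\rangle&\ge k\zeta^{2m-2}+k(1-\beta^{m-n})\zeta^{2n-2}-\theta\zeta^{2m-2}\mathbf 1_{\{m=n+1\}}-2\zeta^{2m-N}\\&\ge\mu\zeta^{2m}.\end{aligned}$$
Also $\langle z_{m-1},w_m\rangle\ge k\zeta^{2m-2}\ge\mu\zeta^{2m}$.

Put $L=9/\mu$ and $a_n=g_n+Lz_{n-1}$. Since $|\langle g_m-g_n,w_m-w_n\rangle|\le8\zeta^{2m}$,
$$\langle a_m-a_n,w_m-w_n\rangle\ge\zeta^{2m}\ge(2L+4)^{-2}\|a_m-a_n\|^2.$$
The same holds with $(0,0)$ in place of $(w_n,a_n)$. Lemma 2.4 gives an inverse-strongly monotone $A$ with $A0=0$ and $Aw_n=a_n$. Thus (3.12) holds with $\nu_n=Lz_{n-1}$.

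(b) Label the standard basis of $\ell^2$ as $e,e_0,e_1,\dots$, and write $x^\perp=x-\langle x,e\rangle e$. For $n\ge0$ put
$$\bar n=n+16,\qquad\Lambda_n=(\log\bar n)^{-1/2},\qquad\eta_n=\Lambda_n/\bar n,\qquad\xi_n=(\log\log\bar n)^{1/2}\ge1.$$
Take
$$x_1=\xi_1e+\lambda\eta_0e_0,\qquad z_n=(\xi_n+\Delta\xi_n/\lambda)e+\eta_ne_n\quad(n\ge1).$$
The recursion gives
$$x_n=\xi_ne+\lambda\sum_{j=0}^{n-1}\beta^{n-1-j}\eta_je_j,$$
so $\|x_n\|\to\infty$. Below, the $O$-constants depend only on $\beta$ and $\{\alpha_n\}$.

Since $\eta_j\le(1+n-j)^2\eta_n$ for $j\le n$, the vectors $x_n^\perp,z_n^\perp,w_n^\perp,g_n^\perp$ have norm $O(\eta_n)$. Since $\theta_*(\beta)\le\lambda$, we have $\langle w_n,e\rangle\in[\xi_n,\xi_{n+1}]$, so $\langle w_n,e\rangle$ is nondecreasing. Both $\Delta\xi_n$ and $\alpha_n\xi_n$ are $O(\Lambda_n\eta_n/\xi_n)$. Hence $\hat g_n=g_n/\Lambda_n$ and $w_n$ satisfy
$$0\le-\langle\hat g_n,e\rangle=O(\eta_n/\xi_n),\qquad\|\hat g_n\|=O(1/\bar n),\qquad\|\Delta w_n\|=O(\eta_n).$$

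Treating the $e$-components and the orthogonal parts separately, we obtain a constant $K_0$ such that for all $m>n\ge1$,

$$\langle\hat g_n,w_n\rangle,\quad\langle\hat g_n,w_n-w_m\rangle,\quad\langle\hat g_m,w_m-w_n\rangle\ \ge\ -K_0\eta_n.\tag{3.13}$$

Indeed, the orthogonal parts contribute $O(\eta_n)$ to each expression. The $e$-components contribute $O(\eta_n)$ to the first, a nonnegative amount to the second, and $O(\eta_m)$ to the third. Enlarging $K_0$, the Cauchy–Schwarz inequality also gives

$$\langle\Delta\hat g_n,\Delta w_n\rangle\ge-K_0\eta_n/\bar n.\tag{3.14}$$

Next, $\langle w_n,e_j\rangle$ equals $0$ for $n<j$, equals $\theta\eta_j$ for $n=j$, and equals $k\beta^{n-1-j}\eta_j$ for $n>j$. Hence for $m>n$,
$$\langle e_{n-1},w_n\rangle\ge\langle e_{n-1},w_n-w_m\rangle=k(1-\beta^{m-n})\eta_{n-1}\ge k\lambda\eta_n.$$
For $m\ge n+2$ it follows that $\langle e_{m-1}-e_{n-1},w_m-w_n\rangle\ge k\lambda\eta_n$. For $m=n+1$, the equality $\theta=k(1+\lambda)$ gives
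$$\langle e_n-e_{n-1},\Delta w_n\rangle=(k-\theta)\eta_n+k\lambda\eta_{n-1}=k\lambda(\eta_{n-1}-\eta_n)\ge k\lambda\eta_n/\bar n.$$

Put $L=(2K_0+1)/(k\lambda)$ and $a_n=\hat g_n+Le_{n-1}$, and let $M=\sup\|a_n\|<\infty$. Together with (3.13) and (3.14), these estimates show that for all $m>n\ge1$,

$$\langle a_n,w_n\rangle,\quad\langle a_n,w_n-w_m\rangle,\quad\langle a_m-a_n,w_m-w_n\rangle\ \ge\ \eta_n/\bar n\ \ge\ \bar n^{-3}.\tag{3.15}$$

Fix $j\ge1$. Consider the family consisting of $(0,0)$, the pairs $(w_n,a_n)$ for $n\le j$, and the pairs $(w_n,0)$ for $n>j$. By (3.15) it satisfies the hypothesis of Lemma 2.4 with $\mu=1/(4M^2(j+16)^3)$. So it is interpolated by a monotone mapping $A_j:\ell^2\to\ell^2$ which is $4M^2(j+16)^3$-Lipschitz and satisfies $\|A_jx\|\le M$. Define
$$A=\sum_{j\ge1}(\Lambda_j-\Lambda_{j+1})A_j.$$
The series converges uniformly, $A$ is monotone with bounded range, and $A0=0$. Moreover
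$$Aw_n=\Lambda_na_n=g_n+L\Lambda_ne_{n-1},$$
which is (3.12).

Finally, let $\|x-y\|\le t$. Splitting the series at an index $J$ gives
$$\|Ax-Ay\|\le4M^2(J+16)^3t+2M\Lambda_{J+1}.$$
The choice $J=\lceil t^{-1/4}\rceil$ yields the stated modulus of continuity. □

**Theorem 3.4** *Fix $r_n\equiv r>0$, $\beta_n\equiv\beta\in[0,1)$ and $\theta\in[0,1]$. Consider the following assertions, in which $H$, $C$ and $x_1\in C$ are arbitrary.*

*(I) The scheme (3.1) converges strongly for all $A$, all $\varphi,S,f$ as in Theorem 3.1 with $\Omega\ne\emptyset$, and all $\{\alpha_n\}$ satisfying $(C_1)$ and $(C_2)$.*

*(II) The scheme (1.3) converges weakly for all $A$ with $VI(C,A)\ne\emptyset$.*

*If $A$ ranges over the continuous monotone mappings, each assertion is equivalent to $\theta>\theta_*(\beta)$. If $A$ ranges over the Lipschitz monotone mappings, each is equivalent to $\theta\ge\theta_*(\beta)$.*

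**Proof** Sufficiency follows from Theorems 3.1 and 3.2. For necessity apply Theorem 3.3, with $\alpha_n=1/(\bar n\log\bar n\log\log\bar n)$ for (I) and $\alpha_n\equiv0$ for (II). □

**Remark 1** Consider the class of continuous monotone mappings. Without relaxation the condition is $\theta>2/3$. For the midpoint rule $\theta=1/2$ it is $\lambda+\lambda^2<1$, that is, $\lambda<(\sqrt5-1)/2$.

**Remark 2** For $\beta=0$ and $\theta<2/3$, failure already occurs on a triangle. Let $C$ be the convex hull of the basis $e_0,e_1,e_2$ of $\mathbb R^3$, indexed modulo $3$. Put $\varepsilon=1-3\theta/2$ and $w_n=\theta e_n+(1-\theta)e_{n-1}$, and define a linear mapping by
$$rAw_n=(2/\varepsilon)e_{n-1}+2e_{n+1}.$$
It commutes with the cyclic shift, so on the plane parallel to $C$ it acts as multiplication by a complex number. Since $r\langle Aw_1-Aw_0,w_1-w_0\rangle=2$, it is strongly monotone on $C$. For every $y_n\in C$ and every $j$ we have $\langle rAw_n+e_n-y_n,e_j-e_n\rangle\ge0$. Hence $x_n=e_{n-1}$ is a periodic orbit of (3.1), whatever $S$, $f$ and $\alpha_n$ are.

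Our last result explains the form of $F$ and the order of operations in Theorem 3.1.

**Theorem 3.5** *Let $\theta\in[0,1)$, $r_n\equiv r>0$, $\beta_n\equiv\beta\in[0,1)$, $\alpha_n=1/(n+1)$ and $S=I$. In each of the following settings there are a linear monotone $A$ on $\mathbb R^2$, a contraction $f$ and a point $x_1\in C$ such that $0\in EP$ and $\|x_n\|\to\infty$:*

*(a) the scheme (3.1), with $C=\mathbb R^2$ and a suitable $F$ satisfying $(A_1)$–$(A_4)$;*

*(b) the scheme (1.2), with $C$ a half-plane and $F\equiv0$.*

**Proof** By rescaling $A$ and $F$ we may take $r=1$. Put $\lambda=1-\beta$.

(a) Identify $\mathbb R^2$ with $\mathbb C$. Since $\theta\ne1$, there are real $a,b$ with $a+b=-2$ and $\theta a+b=1$. Let $Ax=iax$, $F(x,y)=\langle ibx,y-x\rangle$, $f\equiv0$ and $x_1=1$. Then $EP=\{0\}$, and (3.1) gives
$$z_n-x_n=\frac{2i-\alpha_n}{1+i}\,x_n.$$
The multiplier has real part $1-\alpha_n/2\ge1/2$. Therefore $|x_{n+1}|\ge(1+\lambda/2)|x_n|$.

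(b) Let $C=\{(s,t):t\ge0\}$ and
$$A(s,t)=\frac8{1-\theta}(-t,s),\qquad f(s,t)=(0,|s|/2),\qquad x_1=(1,0).$$
Write $x_n=(s_n,t_n)$ and suppose that $0\le t_n\le s_n$. For $z=(s_n+8t_n,0)$, the vector $A(\theta z+(1-\theta)x_n)+z-x_n$ has first coordinate zero and second coordinate nonnegative. Hence $z_n=z$, and
$$s_{n+1}=\beta s_n+\lambda(1-\alpha_n)(s_n+8t_n),\qquad t_{n+1}=\beta t_n+\lambda\alpha_ns_n/2.$$
As $\alpha_n\le1/2$, we again have $0\le t_{n+1}\le s_{n+1}$, and
$$s_{n+1}+4t_{n+1}\ge s_n+4t_n+\lambda\alpha_ns_n\ge(1+\lambda\alpha_n/5)(s_n+4t_n).$$
Since $\sum\alpha_n=\infty$, it follows that $\|x_n\|\to\infty$. □
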